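# Steering the Boosted Proximal Point Method by the Choice of a DC Decomposition, and the Sharing of Gains in a Multiproduct Firm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the outcome of the boosted proximal point method for multiobjective DC problems is decided by the DC decomposition. We consider continuously differentiable components, a constant proximal parameter and the min-max solution of each subproblem. If the trial boost is positive, however small, then adding a convex polynomial to both components of a single objective makes the iterates follow any prescribed compact $C^1$ path along which all objectives have negative derivative. For Lipschitz gradients and a large proximal parameter, no decomposition can reach any other point. Without the boost, two objectives together or one convex objective have the same power, but one nonconvex objective in general does not. Indeed, we construct a smooth function of two variables whose global minimizer, from each point of an open set, is the limit of the boosted method for a suitable decomposition, and of the DC algorithm for no differentiable decomposition. We apply these ideas to the sharing of gains in a multiproduct firm with strictly concave quadratic profits.

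*Keywords:* Multiobjective programming, DC decomposition, boosted proximal point method, convex interpolation, multiproduct firm.

*2020 Mathematics Subject Classification:* 90C26, 90C29, 65K05, 52A41.

## 1. Introduction

Consider the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=G-H, \tag{1}$$

where the components of $G,H:\mathbb R^n\to\mathbb R^m$ are convex and continuously differentiable.

The vector proximal point method of Bonnel, Iusem and Svaiter [7] was adapted to (1) by Bento et al. [6]. Cruz Neto, Lopes, Serra, Souza and Soubeyran [10] added the line search, or *boost*, of Aragón Artacho et al. [3, 4]. They interpret the method as the growth of a firm whose divisions all improve their profits. In their model $-G_i$ and $-H_i$ are the benefit and the cost of division $i$, and the absence of weights is read as a protection of the weakest division.

The method uses no weights, but it does use a decomposition. Replacing $(G_i,H_i)$ by $(G_i+K,H_i+K)$, with $K$ convex, leaves the problem unchanged. We call this a *padding* of objective $i$. In the firm it is a bookkeeping operation that one division can perform alone. This raises the following question.

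> *Which points can the method be made to reach by changing only the decomposition, and does the boost affect the answer?*

It is well known that the decomposition influences the speed and the output of the DC algorithm; see Le Thi and Pham Dinh [12] and, for polynomials, Ahmadi and Hall [2]. For the boost, worst-case rates are given in [1], and examples in [4] show that it can avoid poor critical points for a fixed decomposition. We know of no description of what can be reached over all decompositions, even for $m=1$. The nearest analogues are the neutrality theorems of Champsaur [8] and Cornet [9], in which a planner selects a Pareto optimum by choosing how a surplus is shared. Here the sharing rule is fixed, and control is exercised by a participant whose objective is reported correctly.

We answer the question for the min-max solution of the subproblems. Let $\mathcal A(x^0)$ be the set of points joined to $x^0$ by a path along which every objective has negative derivative.

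* With any positive trial boost, a polynomial padding of one objective makes any given point of $\mathcal A(x^0)$ an iterate. It can also trap the iterates arbitrarily near any strict local Pareto optimum in the closure of $\mathcal A(x^0)$. For Lipschitz gradients and a large proximal parameter, no decomposition leads outside $\mathcal A(x^0)$ (Theorem 4.4).
* Without the boost, the same holds if two objectives are padded, or if the padded objective is convex.
* It fails for one nonconvex objective (Theorem 5.1). Thus an arbitrarily small boost can strictly enlarge the set of attainable minimizers.

Our paddings depend on the starting point and on the target. They measure the influence of the decomposition, and are not a method of global optimization.

Section 2 contains definitions and two interpolation lemmas, and Section 3 states the method. The steering theorems are proved in Section 4 and the obstruction in Section 5. Section 6 treats the multiproduct firm.

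## 2. Multiobjective optimization and convex interpolation

We write $\preceq$ and $\prec$ for componentwise inequalities, $JF$ for the Jacobian, and $\Delta$ for the unit simplex of $\mathbb R^m$. A point $x$ is *Pareto critical* if no $v$ satisfies $JF(x)v\prec0$. Equivalently, $JF(x)^\top w=0$ for some $w\in\Delta$. A point $z$ is a *strict local Pareto optimum* if no $x\ne z$ near $z$ satisfies $F(x)\preceq F(z)$. Such a point is critical.

The following paths go back to Smale [14].

**Definition 2.1.** An *improving path* is a $C^1$ map $\gamma$ from a compact interval to $\mathbb R^n$ with $JF(\gamma(s))\gamma'(s)\prec0$ for all $s$. The *accessible set* $\mathcal A(x^0)$ consists of $x^0$ and the endpoints of the improving paths that start at $x^0$.

Improving paths are injective and can be parametrized by arc length. The directions $v$ with $JF(x)v\prec 0$ form an open convex cone. Hence the corner between two consecutive improving paths can be rounded off without moving the outer endpoints.

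For a differentiable function $K$, put

$$T_xK:=K(x)+\langle\nabla K(x),\cdot-x\rangle,\qquad D_K(y,x):=K(y)-T_xK(y).$$

The next lemma is a polynomial form of the classical convex interpolation criterion; see [16] for the latter.

**Lemma 2.2.** *Let $z_0,\dots,z_N\in\mathbb R^n$, and let $\ell_0,\dots,\ell_N$ be affine functions such that*

$$\ell_i(z_i)>\ell_j(z_i)\quad\text{for all } i\ne j. \tag{2}$$

*Then some convex polynomial $K$ satisfies $T_{z_i}K=\ell_i$ for all $i$.*

**Proof.** The families satisfying (2) form an open subset $\mathcal C$ of a finite-dimensional space. The families $(T_{z_i}K)_i$, with $K$ a convex polynomial, form a convex subset $\mathcal P$. Since $\operatorname{int}\overline{\mathcal P}\subset\mathcal P$ by [13, Theorem 6.3], it suffices to prove that $\mathcal C\subset\overline{\mathcal P}$.

Under (2), $\max_j\ell_j$ equals $\ell_i$ near $z_i$. This remains true after mollification with an even kernel of small support. Add $\varepsilon\|x\|^2$, and take $\rho>\max_i\|z_i\|$. Approximate the resulting function in the $C^2$ norm on $\{\|x\|\le2\rho\}$ by a polynomial $P$, closely enough that $\nabla^2P$ is positive definite there.

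The Hessian of $(\|x\|/\rho)^{2r}$ is at least $2r\rho^{-2}(\|x\|/\rho)^{2r-2}I$. Thus $P+(\|x\|/\rho)^{2r}$ is convex on $\mathbb R^n$ for large integers $r$. The added term and its gradient tend to zero at each $z_i$. Since $\varepsilon$ and the approximation error are arbitrarily small, the inclusion follows. □

The second lemma says that gradient increments can be prescribed freely on every other link of a chain. It uses the lifting to a paraboloid that is familiar from power diagrams [5].

**Lemma 2.3.** *Consider a list of points $u_0,v_0,\dots,u_J,v_J,u_{J+1}$, and put $Q_j(x):=\langle x-u_j,x-u_{j+1}\rangle$. Assume that, for $0\le j\le J$,*

$$Q_j(v_j)<0,\qquad Q_j>0\ \text{ at all terms of the list other than }u_j,v_j,u_{j+1}. \tag{3}$$

*Let $\delta>0$, and let $A_j$ be affine functions that are negative at $u_j$ and positive at $v_j$ and $u_{j+1}$. Then some convex polynomial $K$ satisfies*

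$$T_{v_j}K-T_{u_j}K=A_j\quad(0\le j\le J),\qquad D_K(u_{j+1},v_j)=\delta\quad(0\le j<J).$$

**Proof.** The functions $P_j:=\|\cdot\|^2-Q_j$ are affine. Set $b_0:=0$ and $b_{j+1}:=b_j+A_j(u_{j+1})+\delta$. For $0\le j\le J$, assign

$$RP_j+b_j\ \text{ to }u_j,\qquad RP_j+b_j+A_j\ \text{ to }v_j.$$

We check (2) for large $R$. The comparisons between the two functions of index $j$ follow from $A_j(u_j)<0<A_j(v_j)$. By (3), $P_j(v_j)>P_l(v_j)$ for $l\ne j$, and $P_j(u_j)>P_l(u_j)$ for $l\notin\{j-1,j\}$. The corresponding comparisons therefore hold for large $R$.

Finally, $P_j(u_j)=P_{j-1}(u_j)$ for $j\ge1$. So at $u_j$ the function assigned to $u_j$ exceeds those assigned to $v_{j-1}$ and $u_{j-1}$ by $\delta$ and $\delta+A_{j-1}(u_j)$, respectively. Lemma 2.2 gives $K$. □

## 3. Proximal point method

The convex model of the change in objective $i$ at $x$ is

$$M_i(y;x):=G_i(y)-G_i(x)-\langle\nabla H_i(x),y-x\rangle=F_i(y)-F_i(x)+D_{H_i}(y,x).$$

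Padding objective $i$ by $K$ adds $D_K(y,x)$ to its model.

**Algorithm 1**

1. Fix $\lambda>0$, $\beta\in(0,1)$, a trial boost $\tau\ge0$ and $x^0\in\mathbb R^n$. Set $k:=0$.
2. Compute
$$y^k:=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{\max_i M_i(y;x^k)+\frac\lambda2\|y-x^k\|^2\Big\},\qquad d^k:=y^k-x^k. \tag{4}$$
3. Take $t_k:=\tau$ if this value satisfies
$$F(y^k+t_kd^k)\preceq F(y^k)+\beta t_kJF(x^k)d^k. \tag{5}$$
Otherwise take any $t_k\in[0,\tau)$ satisfying (5).
4. Set $x^{k+1}:=y^k+t_kd^k$, increase $k$ by one and go to step 2.

Problem (4) is strongly convex. Its solution is characterized by the existence of $w\in\Delta$, supported on the indices that maximize $M_i(y^k;x^k)$, such that

$$\sum_iw_i\big(\nabla G_i(y^k)-\nabla H_i(x^k)\big)+\lambda d^k=0. \tag{6}$$

**Remark 3.1.** By (7) below, $F(y^k)\preceq F(x^k)$. Hence $y^k$ is a weak Pareto solution of the constrained subproblem of [10]. It is the usual choice without weights; compare [15, 17].

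Test (5) is that of [10], but we allow $t_k=0$. This is necessary: for $G(x)=x^2/2$, $H=0$, $\lambda=1$, $\beta\ge1/2$ and $x^k\neq0$, no positive step passes the test. The case $\tau=0$ is the method without boost.

**Proposition 3.2.** *For every decomposition and all $i,k$, we have $F(x^{k+1})\preceq F(y^k)$ and*

$$\max\big\{F_i(y^k)-F_i(x^k),\ \langle\nabla F_i(x^k),d^k\rangle\big\}\le M_i(y^k;x^k)\le-\lambda\|d^k\|^2. \tag{7}$$

*Moreover, $\lambda\|d^k\|\le\|JF(x^k)^\top w\|$ for every $w\in\Delta$, and every cluster point of $\{x^k\}$ is Pareto critical.*

**Proof.** The first inequality in (7) follows from the convexity of $H_i$ and $G_i$. By (6), $-\lambda d^k$ is a subgradient at $y^k$ of $\max_iM_i(\cdot;x^k)$. This function vanishes at $x^k$, which gives the second inequality.

Now (5) yields $F(x^{k+1})\preceq F(y^k)$. Averaging the inequalities $\langle\nabla F_i(x^k),d^k\rangle\le-\lambda\|d^k\|^2$ gives the bound on $\|d^k\|$.

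If there is a cluster point, then $F(x^k)$ converges, so $d^k\to0$. As in [10, Theorem 4.2], we pass to the limit in (6) along a subsequence. □

**Proposition 3.3.** *If every $\nabla F_i$ is $L$-Lipschitz and $\lambda>(\tau+\frac12)L$, then all iterates lie in $\mathcal A(x^0)$, whatever the decomposition.*

**Proof.** For $0\le s\le1+\tau$, (7) gives

$$\langle\nabla F_i(x^k+sd^k),d^k\rangle\le F_i(y^k)-F_i(x^k)+L\|d^k\|^2\int_0^1|s-r|\,dr\le\Big(\big(\tau+\tfrac12\big)L-\lambda\Big)\|d^k\|^2.$$

Thus each nontrivial segment $[x^k,x^{k+1}]$ is an improving path. □

## 4. Steering analysis

Fix a decomposition and an improving path $\gamma:[0,S]\to\mathbb R^n$ of unit speed with $\gamma(0)=x^0$. Extend it slightly beyond both ends, keeping it improving. Choose $0<c\le C$ such that, for all $i$,

$$\langle\nabla F_i(\gamma),\gamma'\rangle\le-c,\qquad\|\nabla F_i(\gamma)\|\le C,$$

and put $\eta:=c/(4C)$. We say that the method *follows* $\gamma$ if $x^k=\gamma(s_k)$ for $0\le k\le N$, where $0=s_0<\dots<s_N=S$.

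An *$h$-step* is a pair $x=\gamma(s)$, $x^+=\gamma(s')$ with $0<s'-s\le h$. To such a step and an objective $i$ we associate

$$d:=\frac{x^+-x}{1+\tau},\qquad y:=x+d,\qquad a:=\nabla H_i(x)-\nabla G_i(y)-\lambda d,$$

and the affine function

$$A:=\langle a,\ \cdot-x-\eta d\rangle. \tag{8}$$

As $h\to0$, uniformly over all $h$-steps and all objectives $j$,

$$\frac d{\|d\|}=\gamma'(s)+o(1),\qquad a=-\nabla F_i(x)+o(1),\qquad M_j(y;x)=\langle\nabla F_j(x),d\rangle+o(\|d\|). \tag{9}$$

In particular, $A(x)<0<A(y)$ for small $h$.

An objective takes control of a step by making its own model predict the smallest gain.

**Lemma 4.1.** *There is $h_0>0$ with the following property. Consider an $h_0$-step and convex polynomial paddings $K_1,\dots,K_m$, possibly zero. Suppose that for some $i$, with $A$ given by (8),*

$$T_yK_i-T_xK_i=A,\qquad D_{K_j}(y,x)\le\tfrac c3\|d\|\quad(j\ne i).$$

*Then one iteration of the padded method takes $x$ to $x^+$.*

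**Proof.** Let $\tilde M_j$ be the padded models at $x$. The definition of $a$ gives $\nabla\tilde M_i(y)=-\lambda d$. By (9),

$$\tilde M_i(y)=M_i(y;x)+A(y)=\eta\langle\nabla F_i(x),d\rangle+o(\|d\|)\ge-\big(\tfrac c4+o(1)\big)\|d\|,$$

whereas $\tilde M_j(y)\le-(\frac{2c}3-o(1))\|d\|$ for $j\ne i$. The error terms do not depend on the paddings. So for small $h_0$, condition (6) holds at $y$ with all the weight on $i$.

For every $j$ we also have $F_j(y+\tau d)-F_j(y)=\tau(\langle\nabla F_j(x),d\rangle+o(\|d\|))$. Since $\beta<1$, the trial boost is accepted. □

**Theorem 4.2.** *The method can be made to follow $\gamma$, with arbitrarily small mesh, by convex polynomial paddings of*

(i) *the first objective alone, if $\tau>0$;*

(ii) *the first two objectives, if $\tau=0$ and $m\ge2$.*

**Proof.** Let $N$ be large and even, and put $h:=S/N$ and $z_k:=\gamma(kh)$ for $-1\le k\le N+2$. In case (i), use the list

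$$u_j=z_j,\qquad v_j=z_j+\frac{z_{j+1}-z_j}{1+\tau},\qquad J=N-1.$$

In case (ii), use two lists with $J=N/2$. For the first objective take $(u_j,v_j)=(z_{2j},z_{2j+1})$, and for the second take $(u_j,v_j)=(z_{2j-1},z_{2j})$.

We claim that each list satisfies (3) for small $h$. Choose $\rho>0$ such that $\langle\gamma'(s),\gamma'(s')\rangle>0$ whenever $|s-s'|\le2\rho$. In case (i), give $v_j$ the same parameter as $u_j$.

Let $p$ come after $u_{j+1}$ in the list, with parameter within $\rho$ of that of $u_j$. Then $p-u_j$ and $p-u_{j+1}$ are integrals of $\gamma'$ against nonzero nonnegative weights, on a common interval of length at most $2\rho$. Hence $Q_j(p)>0$. The same argument applies to nearby terms before $u_j$, and gives $Q_j(v_j)<0$. In case (i) this uses $\tau>0$, which ensures that $v_l\neq u_{l+1}$. Since $\gamma$ is injective, all other terms stay at a distance from $u_j$ that is bounded below as $h\to0$. So $Q_j$ is positive at these terms too, and the claim follows.

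Let $A_j$ be the function (8) of the relevant objective, for $x=u_j$ and $y=v_j$. By (9), it is negative at $u_j$ and positive at $v_j$ and $u_{j+1}$. Apply Lemma 2.3 to each list with $\delta=ch/6$.

In case (i), Lemma 4.1 applies to every step $z_k\to z_{k+1}$, $0\le k<N$, with $i=1$. In case (ii), it applies with $i=1$ for even $k$ and with $i=2$ for odd $k$, because the other padding contributes $\delta\le c\|z_{k+1}-z_k\|/3$. Thus $x^k=z_k$ for $0\le k\le N$. □

### 4.1. Steering analysis: convex case

In the preceding proof, the gradient of a padding is free to readjust during the boost, or during the step controlled by the other objective. With one padding and no boost, all its increments are prescribed. Convexity of the padded objective compensates for this.

**Theorem 4.3.** *If $\tau=0$ and $F_1$ is convex, then a convex polynomial padding of the first objective makes the method follow $\gamma$, with arbitrarily small mesh.*

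**Proof.** Choose $\rho>0$ such that $\langle\nabla F_1(\gamma(s)),\gamma'(s')\rangle\le-3c/4$ whenever $|s-s'|\le2\rho$. Then choose $R>0$ with

$$(e^{R\rho}-1)\frac{c\rho}2>2(C+1)S. \tag{10}$$

Let $\mu$ be the probability measure on $[0,S]$ with density proportional to $e^{-Rs}$. Define $s_k$ by $\mu([0,s_k])=k/N$, and put $z_k:=\gamma(s_k)$. The mesh tends to zero as $N\to\infty$.

Let $A_k$ be the function (8) for the step $z_k\to z_{k+1}$ and $i=1$, and set $\ell_j:=\sum_{k<j}A_k$. By Lemmas 2.2 and 4.1, it suffices to show that, for large $N$,

$$\sum_{k=l}^{r-1}A_k(z_l)<0<\sum_{k=l}^{r-1}A_k(z_r)\qquad(0\le l<r\le N). \tag{11}$$

For large $N$, (9) gives $\|\nabla A_k\|\le C+1$, and $\langle\nabla A_k,\gamma'(s)\rangle\ge c/2$ when $|s-s_k|\le2\rho$. Therefore, if $|s_j-s_k|\le2\rho$, then

$$A_k(z_j)>0\quad(j>k),\qquad A_k(z_j)<-\tfrac c2(s_k-s_j)\quad(j\le k). \tag{12}$$

If $s_r-s_k>2\rho$, the convexity of $F_1$ gives

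$$A_k(z_r)=\langle\nabla F_1(z_k),z_k-z_r\rangle+o(1)\ge F_1(z_k)-F_1(z_r)+o(1)\ge2c\rho+o(1).$$

So every term of the second sum in (11) is positive.

In the first sum, the terms with $s_k\le s_l+2\rho$ are negative by (12). Suppose there are further terms. Each of them is at most $(C+1)S$, and their number is at most $N\mu_2+1$, where $\mu_2:=\mu([s_l+2\rho,S])$. The sum then also contains all indices with $s_k\in[s_l+\rho,s_l+2\rho]$. Each contributes at most $-c\rho/2$, and there are at least $N\mu_1-1$ of them, where $\mu_1$ is the measure of this interval.

Now $\mu_1\ge(e^{R\rho}-1)\mu_2$, and $\mu_1$ has a positive lower bound independent of $l$ and $N$. By (10), the sum is negative for large $N$. □

### 4.2. Attainable iterates and limits

Call a choice of convex polynomial paddings *admissible* if it is of the kind allowed in Theorem 4.2(i), Theorem 4.2(ii) or Theorem 4.3.

**Theorem 4.4.** *Fix one of these three cases, and assume its hypotheses.*

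(a) *Every point of $\mathcal A(x^0)$ is an iterate for some admissible choice.*

(b) *Let $z\in\overline{\mathcal A(x^0)}$ be a strict local Pareto optimum, and let $\varepsilon>0$. For some admissible choice, $\|x^k-z\|<\varepsilon$ for all large $k$. If $z$ is an isolated critical point, one can obtain $x^k\to z$.*

(c) *Suppose that every $\nabla F_i$ is $L$-Lipschitz and $\lambda>(\tau+\frac12)L$. Then the set of iterates over all decompositions is exactly $\mathcal A(x^0)$. If also every $F_i$ is strongly convex, then every run converges, and the closure of the set of limits is the set of Pareto optimal points in $\overline{\mathcal A(x^0)}$. Both statements remain true if only admissible choices are used.*

**Proof.** Part (a) follows from Theorems 4.2 and 4.3.

(b) Put $\varphi:=\max_i(F_i-F_i(z))$, and choose $r>0$ such that $\varphi(x)>0$ for $0<\|x-z\|\le r$. Since $z$ is critical, Proposition 3.2 provides $\rho\in(0,\min\{r,\varepsilon\})$, independent of the decomposition, such that $\|x^k-z\|<\rho$ implies $\|x^{k+1}-z\|\le r$.

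Let $\sigma>0$ be the minimum of $\varphi$ on $\{\rho\le\|x-z\|\le r\}$. As $\varphi(x^k)$ is nonincreasing, no run can leave the open set

$$V:=\{x:\ \|x-z\|<\rho,\ \varphi(x)<\sigma\}.$$

This set contains $z$, so it meets $\mathcal A(x^0)$, and (a) applies. If $z$ is isolated and $\varepsilon$ is small, then $z$ is the only possible cluster point.

(c) The first assertion follows from (a) and Proposition 3.3. In the strongly convex case, a critical point is the unique minimizer of some $\langle w,F\rangle$ with $w\in\Delta$. So the critical points are exactly the Pareto optimal points, they are all strict, and they form a closed set. Every run is bounded. Its cluster points are critical and have the same value of $F$, so they coincide. Now use (b) and Proposition 3.3. □

## 5. An obstruction for the method without boost

In this section $m=1$. When $\tau=0$ we also allow $\lambda=0$, with $y^k$ any minimizer in (4). This is the classical DC algorithm.

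**Theorem 5.1.** *There are a coercive $C^\infty$ function $f:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and a unique global minimizer $z$, and a nonempty open set $X$, such that the following hold for every $x^0\in X$.*

(a) *If $\tau=0$, then $\|x^k-z\|>1$ for all $k$, for every $\lambda\ge0$ and every decomposition of $f$ into differentiable convex functions.*

(b) *For all $\tau>0$, $\lambda>0$ and $\beta\in(0,1)$, there is a decomposition into $C^\infty$ convex functions for which $x^k\to z$.*

**Proof.** *Construction.* Take a coercive $C^\infty$ function $\psi:\mathbb R\to\mathbb R$ with bounded second derivative such that

* $\psi=-25$ on $[-20,-10]$, $\psi(0)=0$ and $\psi(1)=-26$;
* $\psi'<0$ on $(-\infty,-20)\cup(0,1)$, and $\psi'>0$ on $(-10,0)\cup(1,\infty)$.

Put $f_0(u,v):=\psi(u)+v^2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $O:=(-15,-5)$. Choose a smooth function $\omega$ with $\omega(r)=r^2$ for $r\le3$ and $\omega(r)=0$ for $r\ge4$. Define a diffeomorphism $\Phi$ by

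$$\Phi(O+p):=O+p\,e^{\mathrm i\omega(|p|)}\qquad(|p|\le4),$$

by the mirror image of this formula on the disc of radius $4$ about $(-15,5)$, and as the identity elsewhere. It preserves area.

Set $f:=f_0\circ\Phi^{-1}$ and $z:=(1,0)$. Below, $(u,v)$ denotes $\Phi^{-1}(x)$. For a small $\varepsilon>0$ we take

$$X:=\{x:\ u<-20,\ 0<f(x)<\varepsilon\}.$$

In the disc of radius $3$ about $O$, the zero set of $f$ is the spiral $O+\zeta(s)$, where $\zeta(s):=se^{\mathrm is^2}$. Its curvature vanishes only at $s=0$, so it contains no segment. Since $\Phi$ preserves area and $\nabla f_0=(0,-10)$ on the preimage of the spiral,

$$-\nabla f(O+\zeta(s))=10\,\mathrm i\zeta'(s),\qquad\langle\mathrm i\zeta'(s),\zeta(s)\rangle=-2s^3. \tag{13}$$

*Proof of (b).* Every positive level set of $f_0$ is a connected regular curve that meets the ray $\{u>1,\ v=0\}$. Travel along this curve from $x^0$ to the ray while drifting slowly along the flow of $-\nabla f_0/\|\nabla f_0\|^2$. Then descend along the ray towards $z$. Applying $\Phi$ to this path shows that $z\in\overline{\mathcal A(x^0)}$.

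The point $z$ is a strict minimizer and an isolated critical point. Apply Theorem 4.4(b), starting from $H=\frac L2\|\cdot\|^2$, where $L$ is a Lipschitz constant of $\nabla f$.

*Proof of (a).* We first record two properties of every run without boost. Put $\tilde H:=H+\frac\lambda2\|\cdot\|^2$. Then $x^{k+1}$ minimizes the convex function $f+D_{\tilde H}(\cdot,x^k)$; this is the Bregman form of the DC algorithm [11]. Along the segment from $x^k$ to $x^{k+1}$, this function is nonincreasing and $D_{\tilde H}(\cdot,x^k)$ is nondecreasing. Hence $f$ is nonincreasing along the polygon through the iterates.

Next, the affine function $A_k:=T_{x^{k+1}}\tilde H-T_{x^k}\tilde H$ has gradient $-\nabla f(x^{k+1})$. It is nonpositive at $x^k$ and nonnegative at $x^{k+1}$, so it vanishes somewhere on $[x^k,x^{k+1}]$. By telescoping and the convexity of $\tilde H$,

$$\sum_{k=l}^{r-1}A_k(x^l)\le0\le\sum_{k=l}^{r-1}A_k(x^r)\qquad(l<r). \tag{14}$$

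It suffices to show that, for small $\varepsilon$, every run from $X$ stays in $\{u<0\}$. Suppose that for a sequence $\varepsilon\to0$ some run does not. The decomposition and $\lambda$ may depend on $\varepsilon$. All $o(1)$ terms below refer to this sequence and are uniform in $k$.

Since $f\ge0$ on $\{u=0\}$, the polygon stays in $\{0\le f\le\varepsilon\}$ until it first reaches that line. Consider the arc that ends at its first passage through $u=-13$ and begins at the last preceding passage through $u=-17$. On this arc $5\le|v|\le\sqrt{25+\varepsilon}$. By symmetry we may assume that $v<0$ there.

Let $x^{k_0},\dots,x^{k_1}$ be the vertices of the consecutive edges that carry the arc. These edges have length $o(1)$. Otherwise, short subsegments of a fixed length would converge to a segment contained in the spiral. Put $s_k:=u(x^k)+15$. Then

$$x^k=O+\zeta(s_k)+o(1),\qquad |s_k|\le2+o(1),\qquad s_{k+1}-s_k=o(1),$$

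and $s_{k_0}\to-2$, $s_{k_1}\to2$. By (13), uniformly for bounded $p$,

$$A_k(O+p)=10\langle\mathrm i\zeta'(s_k),p\rangle+20s_k^3+o(1). \tag{15}$$

Split $\{k_0,\dots,k_1-1\}$ into maximal blocks $\{l,\dots,r-1\}$ on which either $s_k>0$ throughout or $s_k\le0$ throughout.

In a block of the first kind, $x^l=O+o(1)$, and we use the left inequality in (14). In a block of the second kind, $x^r=O+o(1)$, and we use the right one. In both cases (15) gives $\sum_{k=l}^{r-1}|s_k|^3\le(r-l)\,o(1)$. Summing over the blocks yields

$$\frac1{k_1-k_0}\sum_{k=k_0}^{k_1-1}|s_k|^3\longrightarrow0.$$

So the empirical distribution of the $s_k$ concentrates at $0$. Since $x^{k_1}\to O+2e^{4\mathrm i}$ and $\zeta'(0)=1$, (14) and (15) now give

$$0\le\frac1{k_1-k_0}\sum_{k=k_0}^{k_1-1}A_k(x^{k_1})\longrightarrow10\langle\mathrm i,2e^{4\mathrm i}\rangle=20\sin4<0,$$

a contradiction. □

**Remark 5.2.** The boost does not succeed by jumping over a barrier. For large $\lambda$, the proof of Proposition 3.3 shows that $f$ also decreases along the whole boosted polygon.

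**Remark 5.3.** The convexity assumption in Theorem 4.3 cannot be dropped for any $m$. Take $F=(f,\dots,f)$ with identical decompositions. If only the first objective is padded, its model dominates the others, and Theorem 5.1(a) applies. If two objectives are padded, Theorem 4.4(b) gives convergence to $z$.

## 6. Application to the multiproduct firm

Consider the firm of [10, Section 6.2] with linear inverse demands, linear unit costs and strictly concave profits. As in (1), we impose no bounds on the outputs. There are $n=m\ge2$ divisions, and $-F_i$ is the profit of division $i$. The functions $G_i$ and $H_i$ are quadratics in the output $x_i$ alone, with second derivatives $g_i>h_i\ge0$.

The potential gain and the realized gain of division $i$ are

$$p_i:=F_i(x^0)-\min F_i,\qquad r_i:=F_i(x^0)-\lim_kF_i(x^k).$$

Assume that $p:=\min_ip_i>0$, and put $\kappa:=2(1+\tau)/(1+\beta\tau)$.

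### 6.1. Quadratic accounts

With these accounts the weakest division is protected, and it also limits the growth of all the others.

**Proposition 6.1.** *We have $r_i=p_i$ for some $i$, and $p/\kappa\le r_i\le\kappa p$ for every $i$. If $\tau=0$ and all $h_i=0$, then $r_i=p$ for every $i$.*

**Proof.** Consider an iteration with $d=y-x\ne0$ and boost $t$. By (7), every $d_i$ is nonzero. Condition (6) reads $w_iM_i'(y_i)=-\lambda d_i$, so all weights are positive. Hence all models have the same value $-\theta$, and

$$\theta=-M_i'(y_i)d_i+\tfrac12g_id_i^2\ge\tfrac12g_id_i^2.$$

The gain of division $i$ at $y$ is $\theta+\frac12h_id_i^2$. Using (5) and (7) for the lower bound and the convexity of $F_i$ for the upper bound, we get

$$(1+\beta t)\theta\le F_i(x)-F_i(y+td)\le(1+t)\Big(1+\frac{h_i}{g_i}\Big)\theta. \tag{16}$$

Thus $r_i\le\kappa r_j$ for all $i,j$, and the gains are equal in the last case of the statement.

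The run is bounded, so it has a critical cluster point. There some $F_i'$ vanishes, and then $r_i=p_i\ge p$. Since also $r_j\le p_j$ for all $j$, the assertions follow. □

### 6.2. Rewritten accounts

A padding adds the same concave entry to the benefit and to the cost of a division. It changes no profit, but it can remove both bounds of Proposition 6.1.

**Proposition 6.2.** *Let $\varepsilon>0$, and let only the first division be padded.*

(a) *For some convex polynomial in all the outputs, $r_i\ge p_i-\varepsilon$ for every $i$.*

(b) *For some convex polynomial in $x_1$ alone, $r_1\ge p_1-\varepsilon$ and $r_j\le\varepsilon$ for every $j\ge2$.*

**Proof.** (a) The point $x^*$ at which all divisions are optimal is a strict Pareto optimum. The segment $[x^0,x^*)$ lies in $\mathcal A(x^0)$. As $F_1$ is convex, Theorem 4.4(b) applies for every $\tau\ge0$.

(b) After reflecting coordinates, assume that $x_i^0<x_i^*$ for all $i$. Choose $\bar x\in(x_1^0,x_1^*)$ with $F_1(\bar x)-\min F_1<\varepsilon/(2\kappa)$. For large $N$, put

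$$s:=\frac{\bar x-x_1^0}{(1+\tau)N},\qquad\theta:=s^{3/2}.$$

For $k<N$, define $y^k:=x^k+d^k$ and $x^{k+1}:=x^k+(1+\tau)d^k$. Here $d_1^k:=s$, and for $j\ge2$, $d_j^k$ is the smaller positive solution of $M_j(y^k;x^k)=-\theta$.

As long as $x_j^k$ stays near $x_j^0$, this solution exists and is $O(s^{3/2})$. Since $N=O(1/s)$, induction gives $x_j^k-x_j^0=O(s^{1/2})$ for all $k\le N$. At step $k$, set

$$w_j:=-\frac{\lambda d_j^k}{M_j'(y_j^k)}\quad(j\ge2),\qquad w_1:=1-\sum_{j\ge2}w_j.$$

For large $N$ these weights are positive, and $w_1\to1$ uniformly in $k$.

Let $A_k$ be the affine function of one variable with slope $-M_1'(y_1^k)-\lambda s/w_1$ and value $-\theta-M_1(y^k;x^k)$ at $y_1^k$. This value is positive for large $N$, because $-M_1(y^k;x^k)$ is of order $s$. Also,

$$A_k(x_1^k)=-s^{3/2}+\Big(\frac{g_1}2+\frac\lambda{w_1}\Big)s^2<0.$$

Prescribe tangent lines at $x_1^k$ and $y_1^k$ that differ by $A_k$. If $\tau>0$, let those at $y_1^k$ and $x_1^{k+1}$ differ by an increasing affine function that vanishes at their midpoint. Every increment is then increasing and vanishes strictly between two consecutive nodes. So (2) holds, and Lemma 2.2 provides the padding.

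With this padding all models equal $-\theta$ at $y^k$, and (6) holds with the weights above. The trial boost is accepted for large $N$, since the steps tend to zero while the derivatives $F_i'$ stay away from zero. Hence $x^0,\dots,x^N$ are the iterates.

At time $N$, the first division is within $\varepsilon/(2\kappa)$ of its optimal profit, and each of the others has gained $O(s^{1/2})$. For the later steps, the proof of (16) still gives the lower bound for division 1 and the upper bound for the others. So each other division gains at most a further $\varepsilon/2$. □

## References

[1] H. Abbaszadehpeivasti, E. de Klerk, A. Taylor: *On the convergence rate of the boosted difference-of-convex algorithm (DCA)*, arXiv:2510.16569 (2025).

[2] A. A. Ahmadi, G. Hall: *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program. 169 (2018) 69–94.

[3] F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong: *Accelerating the DC algorithm for smooth functions*, Math. Program. 169 (2018) 95–118.

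[4] F. J. Aragón Artacho, P. T. Vuong: *The boosted difference of convex functions algorithm for nonsmooth functions*, SIAM J. Optim. 30 (2020) 980–1006.

[5] F. Aurenhammer: *Power diagrams: properties, algorithms and applications*, SIAM J. Comput. 16 (1987) 78–96.

[6] G. C. Bento, S. D. B. Bitar, J. X. Cruz Neto, A. Soubeyran, J. C. O. Souza: *A proximal point method for difference of convex functions in multi-objective optimization with application to group dynamic problems*, Comput. Optim. Appl. 75 (2020) 263–290.

[7] H. Bonnel, A. N. Iusem, B. F. Svaiter: *Proximal methods in vector optimization*, SIAM J. Optim. 15 (2005) 953–970.

[8] P. Champsaur: *Neutrality of planning procedures in an economy with public goods*, Rev. Econ. Stud. 43 (1976) 293–299.

[9] B. Cornet: *Neutrality of planning procedures*, J. Math. Econom. 11 (1983) 141–160.

[10] J. X. Cruz Neto, J. O. Lopes, R. V. G. Serra, J. C. O. Souza, A. Soubeyran: *A boosted proximal point method for difference of convex functions in multiobjective optimization and the growth of multiproduct firms*, J. Convex Anal. 33 (2026) 817–840.

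[11] O. Faust, H. Fawzi, J. Saunderson: *A Bregman divergence view on the difference-of-convex algorithm*, in: Proc. AISTATS 2023, PMLR 206 (2023).

[12] H. A. Le Thi, T. Pham Dinh: *DC programming and DCA: thirty years of developments*, Math. Program. 169 (2018) 5–68.

[13] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[14] S. Smale: *Global analysis and economics I: Pareto optimum and a generalization of Morse theory*, in: *Dynamical Systems*, M. M. Peixoto (ed.), Academic Press, New York (1973) 531–544.

[15] H. Tanabe, E. H. Fukuda, N. Yamashita: *Proximal gradient methods for multiobjective optimization and their applications*, Comput. Optim. Appl. 72 (2019) 339–361.

[16] A. B. Taylor, J. M. Hendrickx, F. Glineur: *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161 (2017) 307–345.

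[17] N. V. Tuyen, M. N. Dao, T. V. Nghi: *A proximal subgradient algorithm for constrained multiobjective DC-type optimization*, arXiv:2512.24717.
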